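# Where GRASP converges: An exact threshold for attack–defense propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

GRASP ranks the arguments of a debate by iterating an operator built from an attack matrix $W$ and a defense matrix $D$. Misra, Orvieto, Abebe and Cevher proved that the iteration converges to a unique fixed point when the attack load $a=\alpha\|W\|_1$ and the defense load $b=\beta\|D\|_1$ are both at most $1/4$. We determine exactly which loads admit such a guarantee. It holds on every graph if and only if $b<1$ and $a\le a^*(b)$, where $a^*(b)$ is the feasibility boundary of a linear inequality for one concave function of one variable. We show that $a^*(b)$ lies between $\frac{27}{4}(1-b)^2/b^2$ and $24(1-b)^2/b^2$, and that $a^*(b)\sim16/b^2$ as $b\to0$. At $b=1/4$, the certified attack load grows from $0.25$ to $60.75$. The threshold is also computational. Below it, GRASP contracts at a rate independent of the graph. Above it, no choice of damping restores the guarantee, and finding an approximate fixed point is PPAD-complete.

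## 1 Introduction

Argument rankings produced by language models are easier to audit when the model scores only pairs of arguments and a fixed rule combines the scores. GRASP [1] is such a rule. It repeatedly raises the strength of defended arguments, lowers the strength of attacked ones, and sorts by the limit. The ranking is determined by the graph only if this limit exists and is independent of the initialization.

The main theorem of Misra et al. [1, Theorem 3.1] ensures this for initial strengths in $[0,2]^n$, provided that
$$\alpha\|W\|_1\le\tfrac14,\qquad \beta\|D\|_1\le\tfrac14 .$$
These conditions exclude their default parameters $\alpha=1$, $\beta=0.6$ even when both matrices have norm one. Standard contraction estimates enlarge the region somewhat, but they cannot tell whether the remaining restriction belongs to the operator or to the proof.

> **Research question.** How much attack and defense can GRASP propagate before its ranking ceases to be well defined?

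We answer this question using *gauges*, concave functions that assign a local unit of length to each strength value. If a gauge exists, it certifies convergence on all graphs at once. If none exists, we build a finite graph that amplifies perturbations, and this graph yields multiple equilibria, instability and computational hardness.

**Contributions.**

- We give a **necessary and sufficient condition** on the two loads for global convergence to a unique fixed point, including the critical case (§3.1).
- We **locate the threshold** within a factor $32/9$ for every $b$, and find its exact leading constant as $b\to0$ (§3.2).
- We show that computing GRASP scores passes from **polynomial time to PPAD-complete** at the same threshold (§4).

Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 Gauges: A One-Dimensional Convergence Certificate

### 2.1 Background: The GRASP Operator

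Let $W,D$ be nonnegative $n\times n$ matrices and let $\alpha,\beta\ge0$. For a damping factor $\gamma\in(0,1]$, GRASP is defined by
$$G(s)_i=\frac{1+\beta(D^\top s)_i}{1+\alpha(W^\top s)_i},\qquad \widehat G(s)=(1-\gamma)s+\gamma G(s),\qquad s^{(k+1)}=\widehat G(s^{(k)}).$$
We write $\|\cdot\|_1$ for the maximum column sum. Fixed points are always taken in $\mathbb R^n_{\ge0}$.

### 2.2 Attack and Defense Loads

Let $\mathcal C(a,b)$ be the class of all GRASP operators, in all dimensions, with
$$\alpha\|W\|_1\le a,\qquad\beta\|D\|_1\le b.$$
If $b\ge1$, the class contains $G(s)=(1+s_2,1+s_1)$, which has no fixed point. We therefore assume $0<b<1$ and $a>0$. Zero loads will be covered by inclusion of classes.

Set
$$M=\frac1{1-b},\qquad I=[0,M],\qquad \phi(t,r)=\frac{1+bt}{1+ar}.$$
Since $1+bM=M$, the function $\phi$ maps $I^2$ into $[1/(1+aM),M]$. The members of $\mathcal C(a,b)$ are exactly the maps
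$$G(s)_i=\phi\big((Qs)_i,(Ps)_i\big),\tag{1}$$
where $P=\alpha W^\top/a$ and $Q=\beta D^\top/b$ are nonnegative with row sums at most one. In particular, $G$ and $\widehat G$ map $I^n$ into itself.

### 2.3 The Gauge Inequality

Write $\phi_t>0>\phi_r$ for the partial derivatives of $\phi$. For a function $f$ on $I$, let
$$\mathcal Lf(t,r):=\phi_t\,f(t)+|\phi_r|\,f(r)=\phi(t,r)\left(\frac{bf(t)}{1+bt}+\frac{af(r)}{1+ar}\right).$$

> **Gauge and threshold.** A *gauge* for $(a,b)$ is a continuous concave function $f:I\to[0,\infty)$, not identically zero, such that
> $$\mathcal Lf(t,r)\le f(\phi(t,r))\qquad\text{for all }t,r\in I.\tag{2}$$
> The *threshold* is $a^*(b):=\sup\{a>0:\text{ a gauge for }(a,b)\text{ exists}\}$.

### 2.4 Interpretation

Suppose that each strength $s$ carries an infinitesimal uncertainty proportional to $f(s)$. Inequality (2) says that one update does not enlarge this uncertainty. Concavity says the same about averaging over attackers or defenders. Both conditions are linear in $f$, and neither refers to a graph.

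The constant function $f=1$ is a gauge exactly when $a\le(1-b)^2$. It corresponds to the maximum norm used in [1]. The function $f(s)=s$ is a gauge exactly when $a\le(1-b)^2/b$. It corresponds to the logarithmic (Thompson) metric.

## 3 The Convergence Threshold of GRASP

### 3.1 A Necessary and Sufficient Condition

Our main result shows that gauges certify every pair of loads for which convergence can be guaranteed.

**Theorem 3.1.** *Let $a>0$ and $0<b<1$.*

1. *If $a\le a^*(b)$, every $G\in\mathcal C(a,b)$ has exactly one fixed point $s^*$. Moreover, $s^{(k)}\to s^*$ for every $s^{(0)}\in\mathbb R^n_{\ge0}$ and every $\gamma\in(0,1]$.*
2. *If $a<a^*(b)$, there are $C\ge1$ and $\delta\in(0,1)$, depending only on $(a,b)$, such that for every $G\in\mathcal C(a,b)$, $s^{(0)}\in I^n$ and $\gamma\in(0,1]$,*
$$\|s^{(k)}-s^*\|_\infty\le C(1-\gamma\delta)^k\,\|s^{(0)}-s^*\|_\infty .$$
3. *If $a>a^*(b)$, then $\mathcal C(a,b)$ contains an operator with at least three fixed points. It also contains an operator with a unique fixed point at which, for every $\gamma\in(0,1]$, the Jacobian of $\widehat G$ has an eigenvalue of modulus greater than one. In both examples, $W$ and $D$ have entries in $[0,1]$ and zero diagonals.*

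### 3.2 Locating the Threshold

**Theorem 3.2.** *For every $0<b<1$,*
$$\max\Big\{\frac{27}4,\;16-40b\Big\}\frac{(1-b)^2}{b^2}\;\le\;a^*(b)\;\le\;\Big(16+\frac{8b}{2-b}\Big)\frac{(1-b)^2}{b^2}.$$
*In particular, $b^2a^*(b)\to16$ as $b\to0$.*

| Defense load $b$ | Misra et al. [1] | Gauge $f(s)=s$ | **Lower bound on $a^*(b)$** | **Upper bound on $a^*(b)$** |
|---|---|---|---|---|
| 0.05 | 0.25 | 18.05 | **5054** | **5851** |
| 0.25 | 0.25 | 2.25 | **60.75** | **154.3** |
| 0.6 | none | 0.26 | **3** | **8.64** |
| 0.8 | none | 0.05 | **0.42** | **1.34** |

*Table 1: Certified attack loads, and the upper bound beyond which the guarantee fails.*

If $\|W\|_1\le1$ and $D=W^2$, then $\|D\|_1\le1$. The third row therefore gives global geometric convergence for the default parameters $(\alpha,\beta,\gamma)=(1,0.6,0.9)$ of [1] on every graph normalized in this way. Since $a^*(b)\to\infty$ as $b\to0$, we also recover the known convergence of attack-only propagation for every $\alpha$ [3, 4].

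## 4 A Computational Transition

Above the threshold, one might hope to replace the iteration by a better solver. The next result rules out an efficient one unless all PPAD problems can be solved in polynomial time. The input is a pair of rational matrices $P,Q$ as in (1).

**Theorem 4.1.** *Fix rationals $a>0$ and $0<b<1$.*

1. *If $a<a^*(b)$, the fixed point can be computed to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*
2. *If $a>a^*(b)$, there is a constant $\varepsilon=\varepsilon(a,b)>0$ for which finding $s\in I^n$ with $\|G(s)-s\|_\infty\le\varepsilon$ is PPAD-complete.*

## 5 Conclusion and Discussion

One curve governs uniqueness, convergence and tractability for GRASP. Up to constants, the relevant quantity is $ab^2/(1-b)^2$, so weak defense permits very strong attack. Damping changes the speed of the iteration but does not move the curve. No condition stated only in terms of the two norm bounds can extend the region in Theorem 3.1.

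**Limitations and Future Work.** The threshold is characterized exactly and is computable (Remark B.9), but we have no closed form for it. We give no uniform rate at $a=a^*(b)$. Our positive results apply to any $D$, while our counterexamples choose $W$ and $D$ independently, as the theorem of [1] allows. The threshold for the subclass $D=W^2$ may be larger. Explaining convergence on unnormalized graphs with $b\ge1$ requires information beyond the two norms.

## References

[1] D. Misra, A. Orvieto, R. Abebe, V. Cevher. GRASP: Deterministic argument ranking in interaction graphs. arXiv:2605.19141, 2026.

[2] P. Besnard, A. Hunter. A logic-based theory of deductive arguments. *Artificial Intelligence*, 2001.

[3] F. Pu, J. Luo, Y. Zhang, G. Luo. Argument ranking with categoriser function. *KSEM*, 2014.

[4] L. Amgoud, D. Doder, S. Vesic. Evaluation of argument strength in attack graphs: Foundations and semantics. *Artificial Intelligence*, 2022.

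[5] T. Mossakowski, F. Neuhaus. Modular semantics and characteristics for bipolar weighted argumentation graphs. arXiv:1807.06685, 2018.

[6] N. Potyka. Extending modular semantics for bipolar weighted argumentation. arXiv:1809.07133, 2018.

[7] G. Alfano, S. Greco, L. La Cava, F. Parisi, I. Trubitsyna. Ratio-sensitive gradual semantics for quantitative bipolar argumentation frameworks. arXiv:2605.02551, 2026.

[8] L. Li, P. Lu, Y. Yin. Correlation decay up to uniqueness in spin systems. *SODA*, 2013.

[9] G.-C. Rota, G. Strang. A note on the joint spectral radius. *Indagationes Mathematicae*, 1960.

[10] C. Daskalakis, C. Tzamos, M. Zampetakis. A converse to Banach's fixed point theorem and its CLS-completeness. *STOC*, 2018.

[11] H. L. Smith. The discrete dynamics of monotonically decomposable maps. *Journal of Mathematical Biology*, 2006.

[12] J.-F. Jiang. On the analytic order-preserving discrete-time dynamical systems in $\mathbb R^n$ with every fixed point stable. *Journal of the London Mathematical Society*, 1996.

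[13] B. Lins. A unified approach to nonlinear Perron–Frobenius theory. arXiv:2111.01219, 2021.

[14] A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.

[15] A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. *FOCS*, 2022. arXiv:2209.15149.

[16] K. Etessami, M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 2010.

# Appendix

## A Related Work

**Convergence of gradual semantics.** The closest result is Theorem 3.1 of [1]. Without defense, GRASP is a weighted h-categorizer [2], which converges on all graphs [3, 4]. For semantics with both attack and support, Mossakowski and Neuhaus [5] and Potyka [6] obtain sufficient conditions from Lipschitz constants and indegrees. Their approach corresponds to the constant gauge. Alfano et al. [7] refine such conditions for other semantics using strongly connected components and sign-balanced graphs. Both devices also appear in Lemma B.5.

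**Choosing the metric.** Proving contraction after a scalar change of variables is the potential method of correlation decay; see Li, Lu and Yin [8]. Our construction of a gauge from reachable perturbations is modeled on the norm construction of Rota and Strang [9] for families of matrices. Converses to Banach's theorem, such as [10], supply a metric for one convergent map. Here a single scalar function serves all graphs of all sizes.

**Monotone systems.** Doubling a mixed monotone map to obtain a monotone one is classical; see Smith [11]. The use of analyticity to exclude a bounded continuum of fixed points follows Jiang [12] and Lins [13]. We prove the versions that we need.

**Hardness.** Sly [14] established a computational transition at the uniqueness threshold of the hard-core model. Theorem 4.1 is an analogue for fixed-point search, and uses the Pure-Circuit problem of Deligkas et al. [15].

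**Positioning.** Our contributions are the equivalence between gauges and convergence of GRASP, the estimates of the threshold, and hardness everywhere above it. We know of no earlier matching necessary condition for this operator.

## B Proofs

### B.1 Preliminaries

A gauge $f$ is positive on $(0,M)$, and $h(s):=f(s)/s$ is nonincreasing on $(0,M]$. Both facts follow from concavity and nonnegativity. In terms of $h$, inequality (2) reads
$$\frac{bf(t)}{1+bt}+\frac{af(r)}{1+ar}\le h(\phi(t,r)).\tag{3}$$

**Endpoints.** The function $\phi$ maps $(0,M)^2$ into $(0,M)$. Suppose a bounded, nonnegative, nonzero concave function on $(0,M)$ satisfies (2) on $(0,M)^2$. It extends continuously to $I$, and by continuity the extension is a gauge.

**The gauge metric.** Put
$$\Psi(s)=\int_{M/2}^s\frac{dx}{f(x)},\qquad d_f(x,y)=\max_i|\Psi(x_i)-\Psi(y_i)|.$$
This is a metric on $(0,M)^n$, and on $I^n$ if $f>0$ on $I$. A smooth self-map $T$ of that domain is $\ell$-Lipschitz for $d_f$ whenever
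$$\sum_j|\partial_jT_i(x)|\,f(x_j)\le\ell\, f(T_i(x))\qquad\text{for all }i,x.\tag{4}$$
Indeed, (4) bounds the absolute row sums of the Jacobian of $\Psi\circ T\circ\Psi^{-1}$, whose domain is convex.

**Lemma B.1 (Jacobian bound).** *If $f\ge0$ is concave on $I$ and $G\in\mathcal C(a,b)$, then for $s\in I^n$,*
$$\sum_j|\partial_jG_i(s)|\,f(s_j)\le\mathcal Lf\big((Qs)_i,(Ps)_i\big).$$

*Proof.* We have $|\partial_jG_i|\le\phi_tQ_{ij}+|\phi_r|P_{ij}$. Place the missing mass of row $i$ at $0$. Since $f(0)\ge0$, Jensen's inequality gives $\sum_jQ_{ij}f(s_j)\le f((Qs)_i)$. The same holds for $P$. ∎

### B.2 Bounds on the Threshold

#### B.2.1 Quadratic Majorants

**Lemma B.2.** *Let $\kappa>0$ and suppose $0\le f(s)\le s(1-\kappa s)$ on $I$. Write $g=bf(t)/(1+bt)$. If*
$$ag^2\le4\kappa\big(1-\kappa(1+bt)-g\big)\qquad\text{for all }t\in I,\tag{5}$$
*then $\mathcal Lf\le\phi\,(1-\kappa\phi)$ on $I^2$.*

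*Proof.* Let $v=ar$, so that $af(r)\le v-\kappa v^2/a$. Then
$$\begin{aligned}(1+v)(1-\kappa\phi-g)-af(r)&\ge1-\kappa(1+bt)-g-gv+\frac{\kappa v^2}{a}\\&\ge1-\kappa(1+bt)-g-\frac{ag^2}{4\kappa}\;\ge\;0.\end{aligned}$$
Multiplying by $\phi/(1+v)$ gives the claim. ∎

#### B.2.2 Proof of Theorem 3.2

**Proof sketch.** The lower bounds come from a quadratic gauge and a truncated quadratic gauge. For the upper bound, we restrict (3) to a curve and compare $h$ with an explicit rational function.

*Proof.* **The constant $27/4$.** Take
$$a=\frac{27(1-b)^2}{4b^2},\qquad c=\frac{3-2b}9,\qquad\kappa=\frac1{(1+c)M},\qquad f(s)=s(1-\kappa s).$$
For $t=M(1-e)$ with $e\in[0,1]$, we have $1+bt=M(1-be)$ and
$$g=\frac{b(1-e)(c+e)}{(1+c)(1-be)},\qquad 1-\kappa(1+bt)-g=\frac{(1-b)(c+be^2)}{(1+c)(1-be)}.$$
Thus (5) is equivalent to
$$16(1-be)(c+be^2)-27(1-e)^2(c+e)^2\ge0.$$
Substitute $e=(1+x)/3$ with $x\in[-1,2]$, and let $p=3-b$. After multiplication by $27$, the left side becomes
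$$\begin{aligned}&16(p-bx)(p+2bx+bx^2)-(4p+2bx-3x^2)^2\\&\qquad=x^2\big[72+24b-52b^2+(12b-16b^2)x-9x^2\big].\end{aligned}$$
The bracket is concave in $x$. It equals $63+12b-36b^2>0$ at $x=-1$, and $12(1-b)(3+7b)>0$ at $x=2$. So (5) holds, and $f$ is a gauge by Lemma B.2.

**The constant $16-40b$.** We may assume $b<2/5$. Take
$$a=\frac{(16-40b)(1-b)^2}{b^2},\quad\kappa=\frac1{2M},\quad\mu=\frac{M^{3/2}}4,\quad f(s)=\min\{s(1-\kappa s),\mu\}.$$
Since $g\le b\mu$ and $\kappa(1+bt)\le1/2$, condition (5) holds whenever
$$a\le\frac{1-2b\mu}{Mb^2\mu^2}=\Big(16(1-b)^2-8b\sqrt{1-b}\Big)\frac{(1-b)^2}{b^2}.$$
Our choice of $a$ satisfies this, so $\mathcal Lf\le\phi(1-\kappa\phi)$.

For $v=ar$, the AM–GM inequality gives $\mu(1+v)(1-b+v)\ge4\mu v\sqrt{1-b}=Mv$. Therefore
$$\mathcal Lf\le\frac{b\mu}{1+v}+\frac{Mv}{(1+v)^2}\le\mu .$$
The two bounds show that $f$ is a gauge.

**The upper bound.** Note that $16+\frac{8b}{2-b}=\frac{8(4-b)}{2-b}$. Suppose that $f$ is a gauge for some
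$$a\ge\frac{8(4-b)}{2-b}\cdot\frac{(1-b)^2}{b^2}.$$
Set $\lambda=1/(2-b)$, $e_0=1-b/4$ and $s_0=M(1-e_0)$. Scale $f$ so that $h(s_0)=1$, and put $y(e)=h(M(1-e))$ on $[0,e_0]$.

For $0<e\le e_0$, choose
$$t=M(1-\lambda e),\qquad r=\frac{(1-b\lambda)e}{a(1-e)}.$$
Then $1+bt=M(1-b\lambda e)$ and $1+ar=(1-b\lambda e)/(1-e)$, so $\phi(t,r)=M(1-e)$. Since $1-b\lambda=2(1-b)/(2-b)$, the bound on $a$ gives $r\le b/(4(1-b))=s_0$. Hence $h(r)\ge1$, and (3) yields
$$(1-b\lambda e)\,y(e)\ge b(1-\lambda e)\,y(\lambda e)+(1-b\lambda)e.\tag{6}$$

Let $\nu=b/(4-b)$ and $Y(e)=e/(1-\nu e)$. Then $Y(e_0)=1$, and
$$b\lambda-\nu=b\lambda^2(1-\nu)=\frac{2b}{(2-b)(4-b)}.$$
It follows that
$$b(1-\lambda e)Y(\lambda e)+(1-b\lambda)e-(1-b\lambda e)Y(e)=e^2\left[\frac{b\lambda-\nu}{1-\nu e}-\frac{b\lambda^2(1-\nu)}{1-\nu\lambda e}\right]>0.$$
Combining this with (6) gives
$$(Y-y)(e)<\frac{b(1-\lambda e)}{1-b\lambda e}\,(Y-y)(\lambda e),$$
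where the factor lies in $(0,b]$. The continuous function $Y-y$ is nonpositive at $0$ and zero at $e_0$. Its maximum $\Delta$ on $[0,e_0]$ is therefore nonnegative and is attained at some $e>0$. At that point we get $\Delta<b\Delta$, a contradiction. ∎

### B.3 Convergence up to the Threshold

#### B.3.1 Critical and Strict Gauges

**Lemma B.3 (Attainment).** *A gauge exists for $(a^*(b),b)$.*

*Proof.* By Theorem 3.2, $0<a^*(b)<\infty$. Choose gauges $f_k$ for loads $a_k\to a^*(b)$, scaled so that $\max f_k=1$. By concavity, $f_k(M/2)\ge1/2$, and the $f_k$ are uniformly Lipschitz on compact subsets of $(0,M)$. A subsequence converges locally uniformly on $(0,M)$. Its limit is bounded, concave, nonnegative and nonzero, and satisfies (2) on $(0,M)^2$ with $a=a^*(b)$. Its continuous extension is a gauge. ∎

Lowering the attack load lets us replace a gauge by one with a uniform margin.

**Lemma B.4 (Strict gauge).** *If $a<a^*(b)$, there are a gauge $f_*>0$ on $I$ and $\sigma>0$ with $\mathcal Lf_*\le f_*\circ\phi-\sigma$ on $I^2$.*

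*Proof.* Let $f$ be a gauge for $a'=a^*(b)$. Put $h(s)=f(s)/s$, $\theta=a/a'<1$ and $m=1/(1+a'M)$. Define
$$B(x)=\max_{t\in I}\frac{bf(t)}{1+bt}+\max_{r\in I}\frac{xf(r)}{1+xr}.$$
The function $B$ is strictly increasing on $(0,\infty)$, because the second maximum is attained where $f(r)>0$. By (3), $B(a)<B(a')\le h(m)$. Fix $c_0$ with $B(a)<c_0<h(m)$, and let
$$\tilde f(s)=\min\{f(s),c_0s\},\qquad\tilde h=\min\{h,c_0\}.$$

We claim that $h(\theta r)-\tilde h(r)$ is bounded below by a positive constant on $(0,M]$. For $r\le m$, it is at least $h(m)-c_0$. On $[m,M]$ it is continuous and nonnegative. If it vanished at some $r\ge m$, we would have $h(\theta r)=h(r)\le c_0$. The concave function $s\mapsto f(s)-h(r)s$ would be nonnegative at $0$ and zero at $\theta r$ and $r$, hence zero on $[0,r]$. This would give $h(m)=h(r)\le c_0$, which is false. The claim follows.

Choose $c>0$ smaller than this constant and smaller than $c_0-B(a)$. For $t,r\in I$, write $s=\phi(t,r)$ and
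$$E=\frac{b\tilde f(t)}{1+bt}+\frac{a\tilde f(r)+car}{1+ar}.$$
The choice of $c$ gives $a\tilde f(r)+car\le a'f(\theta r)$. Since $ar=a'\theta r$, inequality (3) for $a'$ at $(t,\theta r)$ gives $E\le h(s)$. Also $E\le B(a)+c\le c_0$. Thus $E\le\tilde h(s)$.

Let $f_1(s)=\tilde f(s)+cs$. Using $bt/(1+bt)\le b$ and $s\ge m$, we obtain
$$\mathcal Lf_1(t,r)\le s(E+cb)\le f_1(s)-c(1-b)m.$$
Since $\mathcal L1\le b+aM$, adding a small positive constant to $f_1$ preserves half of this margin. ∎

#### B.3.2 Uniqueness and Global Attraction

At the threshold we have no uniform margin, so we use order and analyticity. For $G$ as in (1), define the doubled operator
$$H(x,y)=\big(\phi(Qx,Py),\ \phi(Qy,Px)\big),$$
with $\phi$ applied coordinatewise. It also belongs to $\mathcal C(a,b)$.

Give the $x$-coordinates sign $\chi_i=1$ and the $y$-coordinates sign $\chi_i=-1$. Write $z\preceq z'$ if $\chi_iz_i\le\chi_iz_i'$ for all $i$. Draw an edge $j\to i$ when $j$ attacks or defends $i$ with positive weight in $H$. On $I^{2n}$, the derivative $\partial_jH_i$ is nonzero exactly on edges, where it has sign $\chi_i\chi_j$. In particular, $H$ preserves $\preceq$.

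**Lemma B.5 (Uniqueness).** *If a gauge $f$ for $(a,b)$ exists, then $H$ has at most one fixed point.*

*Proof.* Every fixed point $p$ is positive and satisfies $\|p\|_\infty\le1+b\|p\|_\infty$, so it lies in $(0,M]^{2n}$. Suppose that $p\ne p'$ are fixed points.

*Step 1: reduction to one component.* Order the strongly connected components topologically, and let $S$ be the first on which $p$ and $p'$ differ. Freezing the other coordinates at their values in $p$ gives an order-preserving map $T:I^S\to I^S$ with at least two fixed points.

The component $S$ has an internal edge, since otherwise $T$ is constant. Hence every vertex of $S$ has an in-neighbor in $S$. Some vertex of $S$ is attacked, since otherwise $T$ is a $b$-contraction in the maximum norm.

For a positive vector $x\in I^S$, the equality $T_i(x)=M$ forces $i$ to be unattacked and all its in-neighbors to have value $M$. So $T$ maps $(0,M)^S$ into itself. Every fixed point of $T$ also lies in $(0,M)^S$: one coordinate equal to $M$ would, by strong connectivity, force all of $S$ to be unattacked.

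By Tarski's fixed-point theorem, $T$ has a $\preceq$-least fixed point $z$. Let $z'$ be another fixed point.

*Step 2: $z$ is not isolated.* By Lemma B.1 and (4), $T$ is nonexpansive for $d_f$. For small $\rho>0$, consider
$$\{x:\ d_f(x,z)\le\rho,\ \ d_f(x,z')\le d_f(z,z')-\rho\}.$$
This is a compact invariant box that excludes $z$. It is nonempty, since in $\Psi$-coordinates it meets the segment from $z$ to $z'$. By Brouwer's theorem it contains a fixed point. Letting $\rho\to0$ shows that fixed points accumulate at $z$.

*Step 3: a smaller fixed point.* Let $J$ be the Jacobian of $T$ at $z$. By Step 2 and the inverse function theorem, $1$ is an eigenvalue of $J$. The matrix $|J|=\operatorname{diag}(\chi)J\operatorname{diag}(\chi)$ is nonnegative and irreducible. It satisfies $|J|f(z)\le f(z)$ with $f(z)>0$, so its spectral radius is exactly $1$. By the Perron–Frobenius theorem, the kernel of $\mathrm{Id}-J$ is spanned by a vector $\xi$ with $\chi_i\xi_i>0$ for all $i\in S$.

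Choose $|S|-1$ independent rows of $\mathrm{Id}-J$. By the analytic implicit function theorem, the solutions near $z$ of the corresponding equations $T_i(x)=x_i$ form an analytic curve $x(\tau)$, with $x(0)=z$ and $x'(0)=\xi$. Along this curve, the remaining equation is analytic in $\tau$ and has solutions accumulating at $0$. It therefore holds identically near $0$.

For small $\tau<0$, the point $x(\tau)$ is then a fixed point in $I^S$ strictly below $z$. This contradicts the choice of $z$. ∎

**Lemma B.6 (Global attraction).** *If $H$ has at most one fixed point, then $G$ has exactly one. Every orbit of $\widehat G$ in $\mathbb R^n_{\ge0}$ converges to it, for every $\gamma\in(0,1]$.*

*Proof.* We have $\|s^{(k+1)}\|_\infty\le(1-\gamma(1-b))\|s^{(k)}\|_\infty+\gamma$. So the coordinatewise limits $\overline s=\limsup s^{(k)}$ and $\underline s=\liminf s^{(k)}$ lie in $I^n$. Taking upper and lower limits in the iteration, rearranging, and dividing by $\gamma$ gives
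$$\overline s\le\phi(Q\overline s,P\underline s),\qquad\underline s\ge\phi(Q\underline s,P\overline s).$$
That is, $(\overline s,\underline s)\preceq H(\overline s,\underline s)$. The $H$-iterates of this point increase for $\preceq$ and stay in $I^{2n}$. They converge to a fixed point $(x,y)$ with $y\le\underline s\le\overline s\le x$.

By symmetry, $(y,x)$ is also fixed, so $x=y$. The orbit thus converges to $x$, which is fixed by $G$. Every fixed point $s$ of $G$ gives a fixed point $(s,s)$ of $H$, so $x$ is the only one. ∎

### B.4 Failure above the Threshold

#### B.4.1 Circuits

A *circuit* has finitely many inputs in $I$, a finite list of gates, and one output. Each gate computes $\phi(t,r)$, where $t$ and $r$ are convex combinations of the inputs, earlier gates, $0$ and $M$. The output is a convex combination of gates, $0$ and $M$.

Circuits compute rational functions with values in $I$, including every constant in $I$. They are closed under convex combination, composition, and $(F_1,F_2)\mapsto\phi(F_1,F_2)$. An input may also be replaced by a convex combination of inputs and constants in $I$.

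**Lemma B.7 (Wiring).** *Let $F_1,\dots,F_N$ be circuits, where $F_i$ reads variables $w_j$ with $j\ne i$. There is a $G\in\mathcal C(a,b)$, with one argument per gate and two further arguments, whose fixed points correspond bijectively to the solutions $w\in I^N$ of $w_i=F_i(w)$. Its matrices $W,D$ have entries in $[0,1]$ and zero diagonals.*

*Proof.* Add two unattacked *anchors* that defend each other with weight one in $Q$. At any fixed point, both equal $M$.

In each gate, replace the input $w_j$ by the output combination of $F_j$. Replace the constant $M$ by the first anchor and omit the constant $0$. The coefficients of $t$ and $r$ now give that gate's rows of $Q$ and $P$. These rows are nonnegative, have sums at most one, and do not involve the gate itself. Take $W=P^\top$, $D=Q^\top$, $\alpha=a$ and $\beta=b$.

At a fixed point, the output combinations solve $w_i=F_i(w)$. Conversely, a solution $w$ determines all gate values by evaluating each circuit in order. These two correspondences are mutually inverse. ∎

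#### B.4.2 Amplification

**Lemma B.8 (Amplifiers).** *Let $w_0=M/2$. If no gauge for $(a,b)$ exists, there are one-input circuits $F_+$ and $F_-$, respectively nondecreasing and nonincreasing on $I$, with*
$$F_\pm(w_0)=w_0,\qquad|F_\pm'(w_0)|>1.$$

*Proof.* Let $R_+$ be the set of pairs $(F(w_0),|F'(w_0)|)$ over all nondecreasing one-input circuits. Define $R_-$ likewise for nonincreasing circuits. Both sets are convex and contain $I\times\{0\}$. Averaging with $(M-s,0)$ shows that
$$(s,x)\in R_\pm\ \Longrightarrow\ (w_0,x/2)\in R_\pm.\tag{7}$$
Let $R=R_+\cap R_-$. The circuits $\phi(w,0)$ and $\phi(0,w)$ have nonzero derivatives of opposite signs. By (7) and convexity, $R$ contains $(w_0,x)$ for some $x>0$.

Suppose $(t,p),(r,q)\in R$. Realize $(t,p)$ by a nondecreasing circuit $F_1$, and $(r,q)$ by a nonincreasing circuit $F_2$. Then $\phi(F_1,F_2)$ is nondecreasing. Reversing both choices gives a nonincreasing circuit with the same value and absolute derivative at $w_0$. Hence
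$$\big(\phi(t,r),\ \phi_t\,p+|\phi_r|\,q\big)\in R.\tag{8}$$

If $R$ were bounded, $f(s)=\sup\{x:(s,x)\in R\}$ would be bounded, concave, nonnegative and positive at $w_0$. By (8), it would satisfy (2). Its restriction to $(0,M)$ would then extend to a gauge. So $R$ is unbounded, and (7) gives a point $(w_0,x)\in R$ with $x>1$. ∎

### B.5 Proof of Theorem 3.1

**Proof sketch.** A critical gauge gives uniqueness for the doubled operator, and hence global convergence. A strict gauge gives contraction. Without a gauge, we connect amplifiers in a positive or a negative feedback loop.

*Proof.* **Part 1.** We have $\mathcal C(a,b)\subseteq\mathcal C(a^*(b),b)$. Apply Lemmas B.3, B.5 and B.6 to the larger class.

**Part 2.** Let $f=f_*$ and $\sigma$ be as in Lemma B.4, and put $\delta=\sigma/\max f\in(0,1)$. By Lemma B.1 and concavity,
$$\begin{aligned}\sum_j|\partial_j\widehat G_i(s)|f(s_j)&\le(1-\gamma)f(s_i)+\gamma f(G_i(s))-\gamma\sigma\\&\le f(\widehat G_i(s))-\gamma\sigma\;\le\;(1-\gamma\delta)f(\widehat G_i(s)).\end{aligned}$$
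By (4), $\widehat G$ is a $(1-\gamma\delta)$-contraction of $(I^n,d_f)$. Since
$$\frac{\|x-y\|_\infty}{\max f}\le d_f(x,y)\le\frac{\|x-y\|_\infty}{\min f},$$
the claim holds with $C=\max f/\min f$.

**Part 3.** No gauge exists, so Lemma B.8 applies. The function $F_+(w)-w$ is negative just left of $w_0$ and positive just right of it. It is nonnegative at $0$ and nonpositive at $M$. Thus $F_+$ has at least three fixed points. Apply Lemma B.7 to $w_1=F_+(w_2)$, $w_2=F_+(w_1)$ to obtain the first example.

For the second, wire an odd number $N\ge3$ of copies of $F_-$ in a ring. The $N$-fold composition of $F_-$ is nonincreasing, so its only fixed point is $w_0$. The resulting operator $G$ therefore has a unique fixed point. Let $J$ be the Jacobian of $G$ there.

Given $z\in\mathbb C$ and an input perturbation $\zeta\in\mathbb C$, assign perturbations to the gates of one copy, in order, by
$$x_g=z\,(\phi_t\,\Delta t_g+\phi_r\,\Delta r_g).$$
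Here $\Delta t_g$ and $\Delta r_g$ are the gate's convex combinations applied to the perturbations, with constants unperturbed. The derivatives are taken at the fixed point. The output perturbation is $\pi(z)\zeta$ for a real polynomial $\pi$ with
$$\pi(0)=0,\qquad\pi(1)=F_-'(w_0)<-1.$$

So $\pi(z_0)=-1$ for some $z_0\in(0,1)$. By the open mapping theorem, the image of $\{z\ne0:\operatorname{Re}(1/z)>1\}$ under $\pi$ contains a neighborhood of $-1$. For large odd $N$, this neighborhood contains an $N$th root of unity. Fix such an $N$, and choose $z$ with $\operatorname{Re}(1/z)>1$ and $\pi(z)^N=1$.

Give copy $k$ the input perturbation $\pi(z)^k$ and leave the anchors unperturbed. These assignments are consistent around the ring, and define a nonzero vector $x$ with $x=zJx$. For every $\gamma\in(0,1]$, the Jacobian of $\widehat G$ thus has the eigenvalue $1+\gamma(1/z-1)$, whose real part exceeds one. ∎

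**Remark B.9 (Computability).** For rational $b$, the threshold can be computed to any precision. If a rational $a$ is below $a^*(b)$, the margin in Lemma B.4 allows $f_*$ to be replaced by a rational piecewise linear gauge. If $a$ is above $a^*(b)$, the sign change of $F_+(w)-w$ survives a small rational perturbation of the circuit weights, which gives rational $P,Q$ with several fixed points. Both kinds of certificate can be checked in the decidable first-order theory of the reals. Enumerating them gives lower and upper bounds that converge to $a^*(b)$.

### B.6 Proof of Theorem 4.1

We use the following result of Deligkas et al. [15, Definition 1 and Theorem 2.1]. A Pure-Circuit instance consists of variables and constraints. Each constraint involves three distinct variables, and each variable is an output of exactly one constraint. A solution assigns values in $\{0,1,\bot\}$ subject to two types of constraint.

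- **NOR** has two inputs and one output. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- **PURIFY** has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete.

**Proof sketch.** Iterating an amplifier produces a comparator with two output levels. Three comparators implement both constraint types.

*Proof.* **Part 1.** By Appendix B.5, $G$ is a $(1-\delta)$-contraction in a metric equivalent to the maximum norm, with constants depending only on $(a,b)$. Iterate $G$ from $\mathbf 1$, rounding every coordinate down to a multiple of $\eta>0$ after each step. The iterates stay in $I^n$, and the error after $k$ steps is at most $C\big(M(1-\delta)^k+\eta/\delta\big)$. It suffices to take $k=O(\log(1/\varepsilon))$ and $\eta$ proportional to $\varepsilon$.

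**Part 2.** Finding an approximate fixed point of a polynomial-time computable self-map of a box, with a given Lipschitz bound, is in PPAD [16]. This applies to $G$ on $I^n$, with Lipschitz constant $b+aM$. It remains to prove hardness.

*Comparators.* The amplifier $F=F_+$ is a rational function other than the identity, so it has finitely many fixed points. Let $\ell<w_0<u$ be the fixed points in $I$ adjacent to $w_0$. Then $F(w)<w$ on $(\ell,w_0)$ and $F(w)>w$ on $(w_0,u)$. Since $F$ is nondecreasing, its iterates $F^N$ preserve $[\ell,u]$. They converge to $\ell$ uniformly on compact subsets of $[\ell,w_0)$, and to $u$ uniformly on compact subsets of $(w_0,u]$.

Put $d=(u-\ell)/10$ and $c_j=\ell+jd$. Choose $0<\eta\le1/2$ with $w_0\pm\eta M\in[\ell,u]$. For $\theta\in\{c_2,c_3,c_7\}$, define
$$K^+_\theta(w)=F^N\big(w_0+\eta(w-\theta)\big),\qquad K^-_\theta(w)=F^N\big(w_0+\eta(\phi(0,w)-\phi(0,\theta))\big).$$
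Each inner expression is a convex combination of $w$, or of $\phi(0,w)$, with a constant in $I$. So these functions are circuits, and their values lie in $[\ell,u]$.

Fix $N$ so large that the following holds whenever $w\in I$ and $|w-\theta|\ge d$. The value $K_\theta^+(w)$ is within $d/3$ of $\ell$ if $w<\theta$, and within $d/3$ of $u$ if $w>\theta$. The same holds for $K^-_\theta$ with $\ell$ and $u$ exchanged.

*The reduction.* Given a Pure-Circuit instance, assign $K^-_{c_2}((w+w')/2)$ to the output of each NOR constraint. Assign $K^+_{c_3}(w)$ and $K^+_{c_7}(w)$ to the two outputs of each PURIFY constraint. Perturb the convex weights of these three fixed circuits to rationals, changing each function by at most $d/3$ uniformly. Lemma B.7 then produces rational $P,Q$ in polynomial time.

Let $s\in I^n$ satisfy $\|G(s)-s\|_\infty\le\varepsilon$. Both anchors are within $M\varepsilon$ of $M$. Let $w_i\in I$ be the output combination of circuit $i$ evaluated at $s$, with the first anchor in place of $M$. Since $\phi$ is Lipschitz, induction over the gates shows that $w_i$ is within $C'\varepsilon$ of the perturbed circuit's value at $w$. The constant $C'$ depends only on $(a,b)$ and the three circuits.

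Fix a positive rational $\varepsilon\le d/(3C')$. Then every $w_i$ is within $2d/3$ of its unperturbed comparator value, and in particular $w_i\ge c_{-1}$. Decode $w_i$ as $0$ if $w_i\le c_1$, as $1$ if $w_i\ge c_9$, and as $\bot$ otherwise.

- If both NOR inputs are $0$, their average is at most $c_1$, so the output is $1$. If either input is $1$, the average is at least $c_4$, so the output is $0$.
- A PURIFY input that is at most $c_1$, or at least $c_9$, is copied to both outputs. Every input is at distance at least $d$ from $c_3$ or from $c_7$, so at least one output is in $\{0,1\}$.

The decoded assignment solves the instance. ∎

## C Illustrative Example: Two Rankings for One Graph

Take $b=1/2$, where Theorem 3.2 gives $27/4\le a^*(b)\le56/3$. At $a=30$, uniqueness already fails with six arguments. Arguments 1 and 2 attack each other, and each also attacks the other's defender. Arguments 5 and 6 are anchors. The fixed-point equations are
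$$s_1=\frac{1+s_3/2}{1+30s_2},\qquad s_3=\frac{1+s_5/2}{1+4s_2},\qquad s_5=1+\frac{s_6}2,$$
$$s_2=\frac{1+s_4/2}{1+30s_1},\qquad s_4=\frac{1+s_6/2}{1+4s_1},\qquad s_6=1+\frac{s_5}2.$$
Direct substitution verifies both solutions below.

| Fixed point | Ranking |
|---|---|
| $(1/2,\ 1/12,\ 3/2,\ 2/3,\ 2,\ 2)$ | $5\sim6\succ3\succ4\succ1\succ2$ |
| $(1/12,\ 1/2,\ 2/3,\ 3/2,\ 2,\ 2)$ | $5\sim6\succ4\succ3\succ2\succ1$ |

Both are fixed for every damping factor, so the initialization decides which of the two opposing arguments ranks higher.
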